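# REGULAR ACCUMULATION POINTS OF BROYDEN'S METHOD FOR VARIATIONAL INEQUALITIES NEED NOT BE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Li proved that an accumulation point of their line search Broyden method is a KKT point if it is regular and is approached along a subsequence whose secant errors tend to zero. We show that the second condition cannot be removed. For every admissible choice of the line search parameters and every nonempty compact connected set $K\subset R^m$, we construct a $C^2$ problem in dimension $2m+3$ that satisfies their standing assumptions and on which the method, started with the exact Jacobian, has a copy of $K$ as its set of accumulation points. All of these points but one are regular, and none is a solution. The problem, which is not claimed to be monotone, can be a system of equations or a complementarity problem. Bounded Broyden matrices exclude this behavior, while in our examples the matrices can grow as slowly as one prescribes.

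*Key words*: Variational inequality, Broyden's method, derivative-free line search, accumulation point, counterexample

## 1. Introduction

Given $f:R^n\to R^n$ and $X=\{x: g(x)\le0,\ h(x)=0\}$, the variational inequality $\mathrm{VI}(X,f)$ asks for $x\in X$ with

$$(y-x)^Tf(x)\ge0\quad\text{for all }y\in X.\tag{1.1}$$

The choice $X=R^n$ gives the equation $f(x)=0$, and $X=R^n_+$ gives the complementarity problem $\mathrm{NCP}(f)$.

For damped Newton methods, such as Pang's method [8] for the KKT system of (1.1), the standard global result says that every regular accumulation point is a solution. The results for Broyden's method are less local. Griewank [3] and Li and Fukushima [5] obtained global convergence for equations by derivative-free line searches, assuming a nonsingular Jacobian throughout a level set. Yang and Li [11] combined Broyden's update with Pang's subproblem and assumed regularity at only one point. That point, however, must be an accumulation point of a particular subsequence, along which the secant errors tend to zero. One would like to remove this restriction and recover the Newton theorem.

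We show that this is impossible. The results of [11] imply that the accumulation points of an unsuccessful run form a continuum (a nonempty compact connected set) with at least one nonregular point. Theorem 4.1 is a converse: every continuum in $R^m$ occurs in dimension $2m+3$, with exactly one nonregular point, which can be prescribed. Already in $R^5$ the iterates can travel back and forth along a segment forever, although the Jacobian is nonsingular on the whole segment except at one end. This holds for every positive summable slack sequence in the line search. We also determine what growth condition restores the Newton theorem. Boundedness of the Broyden matrices along the convergent subsequence is enough (Theorem 3.1), and no unbounded majorant for their norms is.

The closest examples known to us are of two kinds. Powell [9] and Byrd, Marazzi and Nocedal [1] showed that Newton iterations can converge to a nonsolution at which the Jacobian is singular. Powell [10], Dai [2], Mascarenhas [7] and, recently, Liu et al. [6] constructed nonconvergent runs of quasi-Newton methods for minimization, with other updates and line searches. We know of no earlier example of a regular accumulation point that is not a solution for the method considered here. From the second group we borrow the practice of prescribing iterates first and interpolating the function afterwards. The oscillating curves in Lemma 4.4 are corrugations of the kind used by Kuiper [4].

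The mechanism is as follows. Near the nonregular point, the iterates follow long oscillating curves. This makes the Broyden matrix arbitrarily large while hardly reducing the residual. A large matrix takes many updates to correct, so the iterates can then tour the regular part of the continuum and return before it has been corrected.

Section 2 recalls the method, and Section 3 gives the positive result. Section 4 states the main theorem and proves the lemmas for it. Section 5 completes the construction.

## 2. Preliminaries

For $z=(x,u,v)$, put

$$L(z)=f(x)+\nabla g(x)u+\nabla h(x)v,\qquad H(z)=\big(L(z),\ \min(u,-g(x)),\ -h(x)\big),$$

and $\theta(z)=\frac12\|H(z)\|^2$. The KKT points are the zeros of $H$. Norms are Euclidean or induced by the Euclidean norm, unless marked otherwise.

Let $I=\{i:u_i>\max(0,-g_i(x))\}$. Let $I'$ consist of the remaining indices, except those with $-g_i(x)>\max(0,u_i)$. Following [8, 11], $z$ is *regular* if

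$$\mathcal A=\begin{pmatrix}\nabla_xL^T&\nabla g_I&\nabla h\\-\nabla g_I^T&0&0\\-\nabla h^T&0&0\end{pmatrix}$$

is nonsingular and $\mathcal C^T\mathcal A^{-1}\mathcal C$ is a P-matrix, where $\mathcal C^T=(\nabla g_{I'}^T,0,0)$. For $X=R^n$, and for $X=R^n_+$ at points with $x>0$ and $u=0$, this means that $f'(x)$ is nonsingular.

**Algorithm 1** ([11]). Fix $\rho\in(0,1)$, $\epsilon\in(0,\frac16)$, positive numbers $\sigma_k$ with $\sigma=\sum\sigma_k<\infty$, a point $z^0$ and a matrix $B_0$. While $H(z^k)\ne0$, repeat the following steps.

**Step 1.** With all functions evaluated at $z^k$, find $d^k=(d_x,d_u,d_v)$ such that

$$\begin{aligned}
&L+B_kd_x+\nabla g\,d_u+\nabla h\,d_v=0,&&h+\nabla h^Td_x=0,\\
&g_i+\nabla g_i^Td_x=0&&\text{if }u_i>-g_i\text{ and }u_i\ge0,\\
&u_i+(d_u)_i=0&&\text{if }u_i<-g_i\text{ and }g_i\le0,\\
&\min\big(u_i+(d_u)_i,\,-g_i-\nabla g_i^Td_x\big)=0&&\text{for all other }i.
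\end{aligned}$$

**Step 2.** Put $z^{k+1}=z^k+\lambda d^k$, where $\lambda$ is the first of $1,\rho,\rho^2,\dots$ for which $H=H(z^k)$ and $H_+=H(z^k+\lambda d^k)$ satisfy

$$H^T(H-H_+)+\tfrac12\sigma_k\|H\|^2\ge(\tfrac12+\epsilon)\max\big\{\|H-H_+\|^2,\ \min(\|\lambda d^k\|^2,\tfrac23\|H\|^2)\big\}.\tag{2.1}$$

**Step 3.** With $s^k=x^{k+1}-x^k$ and $y^k=L(x^{k+1},u^k,v^k)-L(z^k)$, put

$$B_{k+1}=B_k+(y^k-B_ks^k)(s^k)^T/\|s^k\|^2.$$

If $s^k=0$, put $B_{k+1}=B_k$.

The *secant error* is $\eta_k=\|y^k-B_ks^k\|/\|s^k\|$, with $\eta_k=0$ if $s^k=0$. The standing assumptions of [11] are these.

**Assumption A.** Every subproblem is solvable, $f$ is $C^1$, $g$ and $h$ are $C^2$, $\nabla_xL$ is Lipschitz continuous, and $\{z:\theta(z)\le e^\sigma\theta(z^0)\}$ is bounded.

We collect Lemmas 3.1, 3.2 and 3.5 and Theorem 3.1 of [11] in one statement.

**Lemma 2.1.** *Let Assumption A hold and let the iteration be infinite. Then $\{z^k\}$ is bounded and $\theta(z^k)$ converges. If the limit is positive, then $\sum\|z^{k+1}-z^k\|^2<\infty$, $\liminf\eta_k=0$, and no subsequence along which $\eta_k\to0$ converges to a regular point.*

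## 3. Global Convergence

The next theorem lists the restrictions that Lemma 2.1 places on an unsuccessful run.

**Theorem 3.1.** *Let Assumption A hold and let $\lim\theta(z^k)>0$.*

(1) *The accumulation points form a continuum that contains a nonregular point.*

(2) *Along any subsequence converging to a regular point, $\|B_k\|\to\infty$.*

*Proof.* A bounded sequence whose steps tend to zero has a connected set of accumulation points. So (1) follows from Lemma 2.1.

For (2), let $z^{k_i}\to z^*$ with $z^*$ regular, and put $E_k=B_k-\nabla_xL(z^*)^T$. Suppose that the Frobenius norms satisfy $\|E_{k_i}\|_F\le b$. Fix an integer $T$. For $k_i\le k\le k_i+T$ and $i\to\infty$, we have $z^k\to z^*$ and $y^k=\nabla_xL(z^*)^Ts^k+o(\|s^k\|)$. The update then gives

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\eta_k^2+o(1).$$

Hence some $k$ in this range has $\eta_k^2\le b^2/T+o(1)$. Letting $T\to\infty$ and taking a diagonal subsequence, we get $z^k\to z^*$ and $\eta_k\to0$. This contradicts Lemma 2.1. □

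## 4. Nonconvergence

Our main result shows that both parts of Theorem 3.1 are sharp.

**Theorem 4.1.** *Fix any parameters $\rho,\epsilon,\{\sigma_k\}$ allowed in Algorithm 1 and any sequence $D_k\to\infty$. Let $K\subset R^m$, $m\ge1$, be a continuum containing $0$, and put $n=2m+3$. There are a $C^2$ map $f:R^n\to R^n$ and a point $x^0$ with the following properties.*

(1) *The map $f$ has a unique zero $\hat x$, and $f(x)=x-\hat x$ outside a bounded set.*

(2) *For $X=R^n$ and $B_0=f'(x^0)$, all matrices $B_k$ of Algorithm 1 are nonsingular, Assumption A holds, and $\|B_k\|\le D_k$ for all large $k$.*

(3) *The set of accumulation points of $\{x^k\}$ is $K\times\{0\}$, and it does not contain $\hat x$.*

(4) *The Jacobian $f'$ is nonsingular at every accumulation point except $0$.*

The proof needs five lemmas. From now on there are no constraints, so the letters $g,h,u,v,y,z$ are free. Maps under construction are called $F$, and $f$ denotes a value $F(x)$. A *run* is a segment of the iteration, which may begin at any index.

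If $B$ is nonsingular and $f\neq0$, write $-B^{-1}f=u/p$ with $\|u\|=1$ and $p>0$. Put $C=B(I-uu^T)$, so that $B=C-pfu^T$. We call $(x,f,u,p,C)$ the *state*. The trial steps have lengths $\rho^i/p$. After a step of length $\ell$,

$$x_+=x+\ell u,\qquad f_+=f+\ell g,\qquad B_+=C+gu^T,$$

where the middle equation defines $g$.

**Lemma 4.1.** *Let $\|u_+\|=1$, $p_+>0$ and $u^Tu_++p_+\ell\ne0$. If*

$$g=-\frac{Cu_++p_+f}{u^Tu_++p_+\ell},\tag{4.1}$$

*then $B_+$ is nonsingular and the next state is $(x_+,f_+,u_+,p_+,C_+)$, where*

$$C_+=C+gu^T+p_+f_+u_+^T.\tag{4.2}$$

*For $u_+=\pm u$, this gives $f_+=f/(1\pm p_+\ell)$ and $C_+=C$.*

*Proof.* The range of $C$ is a hyperplane that does not contain $f$, so it does not contain $g$. Thus $B_+$ is nonsingular. Equation (4.1) says that $B_+u_+=-p_+f_+$, and the rest follows. □

Fix a unit vector $e$ and the constants

$$c_0=\tfrac12+\epsilon,\quad c_1=c_0/\sqrt\rho,\quad c=\tfrac12(c_0+c_1),\quad \delta=\tfrac1{100}\min(\epsilon,1-\sqrt\rho).$$

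Note that $c-c_0=c_1-c\ge25\delta$. Let $\|\cdot\|_{C^2}$ be the largest of the suprema over $R^n$ of a map and its first two derivatives. We call a $C^2$ map $F$ *tame* if $\|F-e\|_{C^2}\le\delta$.

**Lemma 4.2.** *Let $F$ be tame and $\sigma_k\le\delta$. Put $\Delta(t)=f^T(f-F(x+tu))+\frac12\sigma_k\|f\|^2$.*

(1) *A step of length $t$ passes (2.1) if and only if $\Delta(t)\ge c_0t^2$. These lengths form an interval $(0,t_*]$ with $t_*<\frac12$.*

(2) *If $c_0\ell^2\le\Delta(\ell)\le c_1\ell^2$, then $\ell$ passes and every $t\ge\ell/\rho$ fails.*

*Proof.* For $t\ge\frac12$, both inequalities in (1) fail because $\Delta(t)\le3\delta$. For $t<\frac12$, the maximum in (2.1) equals $t^2$. The function $\Delta(t)-\delta t^2$ is concave and positive at $0$, so its quotient by $t$ is decreasing. This proves (1). In case (2) it also gives, for $t\ge\ell/\rho$,

$$\Delta(t)\le\delta t^2+c_1\ell t\le(\delta+c_0\sqrt\rho)t^2<c_0t^2.\qquad\square$$

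We will lengthen a run repeatedly by changing $F$ ahead of its last iterate. All intermediate maps are $C^\infty$ and satisfy $\|F-e\|_{C^2}\le3\delta/4$, and tolerances are understood to be small enough to preserve tameness. A finite set $S$ containing the iterates *certifies* a run if every tame map agreeing with $F$ on $S$ produces that run from the same initial state.

Put $\bar\sigma_k=\sum_{j\ge k}\sqrt{\sigma_j}$ if this series converges, and $\bar\sigma_k=\sup_{j\ge k}\sqrt{\sigma_j}$ otherwise. In both cases $\bar\sigma_k\to0$.

**Definition 4.1.** Let a run of $F$ end at index $k$ in the state $(x,f,u,p,C)$, and put $t(y)=u^T(y-x)$. Fix a closed ball $\mathcal B$ containing the $3$-neighborhood of $K\times\{0\}$. The run is *parked*, with *margin* $a\in(0,\delta]$ and smooth *background* $\Phi$, if:

- (P1) it is certified by a set $S\subset\mathcal B\cap\{t<a/2\}$;
- (P2) $F(x+tu)=\varphi(t)\Phi(x)$ for $0\le t\le2a$, where $\varphi'<0$ on $[0,a)$ and $\varphi=1$ on $[a,2a]$;
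- (P3) $F=\Phi$ on $\mathcal B\cap\{t\ge2a\}$;
- (P4) $\bar\sigma_k+p+\max|\varphi'|\le\rho a/100$.

A *route* to a point $x'$, with final margin $a'\in(0,\delta]$, is a smooth embedded unit speed arc $\Gamma:[0,\Lambda+3a']\to R^n$ with

$$\Gamma(t)=x+tu\quad(0\le t\le6a),\qquad\Gamma(\Lambda+t)=x'+tu\quad(|t|\le3a'),$$

whose middle part lies in the slab $6a\le t(y)\le t(x')-3a'$. A route comes with a tube of normal discs, contained in $\mathcal B$ and of radius less than $\min(a,a')$. We require $\Phi$ to be constant on each of the two end cylinders of the tube. For $y$ in the tube, $\tau(y)$ is the parameter of the nearest point of $\Gamma$. The tube is taken so thin that $\tau$ is smooth and $\|\nabla\tau\|\le2$.

**Definition 4.2.** Let $\lambda$ be a power of $\rho$. An *entry state* is a state $(x_0,f_0,u,p,C)$, with $u$ and $C$ those of the parked run, such that for $\ell=\lambda/p$,

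$$x_0=x+t_0u,\quad 0\le t_0-5a\le2\ell,\quad f_0=\varphi_0\Phi(x),\quad|\varphi_0-1|\le c\ell,\quad\lambda\|f_0\|^2=c\ell^2.$$

Consider states $(x_k,f_k,u_k,p,C_k)$, $0\le k\le\nu$, obtained from it by Lemma 4.1 with constant $p$ and $\ell$. Put

$$\tau_k=\tau(x_k),\quad r_k=f_k-\Phi(x_k),\quad\dot r_k=\frac{r_{k+1}-r_k}{\tau_{k+1}-\tau_k}\ \ (0\le k<\nu),\quad\dot r_{-1}=-pf_0,\quad\dot r_\nu=-pf_\nu.$$

These states form an *$(\alpha,\omega)$-passage* if, for all relevant $k$:

- (Q1) $\mathrm{dist}(x_k,\Gamma)\le\omega$, $\ \ell/2\le\tau_{k+1}-\tau_k\le2\ell$, and $\|x_\nu-x'\|+\|u_\nu-u\|\le\omega$;
- (Q2) $|f_k^T(f_k-f_{k+1})-c\ell^2|\le\delta\ell^2$;
- (Q3) $\|\dot r_k\|\le\omega$ and $\|\dot r_k-\dot r_{k-1}\|\le\alpha\ell$.

A passage is only a finite list of data. The next lemma makes it part of an actual run. By an *$\alpha$-continuation* we mean a map $\tilde F$ with $\|\tilde F-F\|_{C^2}\le\alpha$ and $\tilde F=F$ on $S$, together with a longer parked run of $\tilde F$. Its certifying set must contain $S$, and its background must be $\Phi$ plus a constant vector of norm at most $\alpha$.

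**Lemma 4.3.** *There is an absolute constant $\kappa$ with the following property. For each $\alpha>0$ and each route there is $\omega>0$, depending only on $\alpha$, the fixed parameters, the margins and the shape of the route and its tube, such that the following holds. If $\lambda\le\omega$ and every entry state has an $(\alpha,\omega)$-passage, then the run has a $\kappa\alpha$-continuation with margin $a'$.*

*The added steps consist of steps of length at most $a/10$ on the first segment of $\Gamma$, which leave $C$ unchanged, followed by one of these passages. The passage can be made to begin after any prescribed index $k_*$.*

*Proof.* Increase $k_*$ so that $\sigma_k\le\lambda^2$ and $\bar\sigma_k\le\rho a'/200$ for $k\ge k_*$. Put $\bar f=\Phi(x)$. On the first segment we have $F(x+tu)=\varphi(t)\bar f$, with $\varphi=1$ on $[a,6a]$. We first alter $\varphi$ on $(a/2,6a]$ by $O(\sqrt\lambda)$ in $C^2$.

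Suppose an iterate on this segment has direction $u$ and $p\le1$, and $\varphi$ is nonincreasing ahead of it. By Lemma 4.2 and (P4), the step has length $\ell\in(\rho t_*,t_*]$, where

$$\max\{\min|\varphi'|,\tfrac12\sqrt{\sigma_k}\}\le t_*\le4\max|\varphi'|+2\sqrt{\sigma_k}\le\rho a/10.\tag{4.3}$$

The extrema are taken over the next interval of length $a/10$. The step is certified by its endpoints and the trial point at distance $\ell/\rho$. If $\varphi$ falls during the step to a smaller value $\varphi_+$, then $u$ and $C$ are unchanged and $p_+=(\varphi-\varphi_+)/(\ell\varphi_+)\le1$.

*Waiting.* We claim that an arbitrarily small change of $\varphi$ produces an iterate of index at least $k_*$, with $t<3a$ and direction $u$, which lies ahead of all earlier iterates and from which on $\varphi'<0$.

If $\sum\sqrt{\sigma_k}<\infty$, subtract from $\varphi$ a small multiple of a smooth function that vanishes on $[0,a/2]$ and has positive derivative afterwards. By (4.3) and (P4), the number of steps needed to cross $[a,2a]$ tends to infinity as this multiple tends to zero. This proves the claim in this case.

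If $\sum\sqrt{\sigma_k}=\infty$, then by (4.3) the run for the original $\varphi$ reaches a first position $t_k\ge a$. Let $t_{k+1}$ be the next position. Prescribe further distinct positions in $(t_k,3a)$ such that

$$c_0(t_{j+1}-t_j)^2<\tfrac12\sigma_j\|\bar f\|^2<c_1(t_{j+1}-t_j)^2\qquad(j\ge k+1).$$

These step lengths are at most $a/50$ and have divergent sum. So we can move forward to $3a/2$, oscillate about it until index $k_*$, and then move forward past $2a$.

Let $\lambda'$ be a power of $\rho$. Put $p_j=\lambda'/|t_{j+1}-t_j|$ for $j\ge k+1$, and give the last position direction $u$ and $p=\lambda'$. Lemma 4.1 determines values $1+O(\lambda')$ for $\varphi$ at these finitely many points. Interpolate them by a change of size $O(\lambda')$ in $C^2$, vanishing for $t\le t_k$, such that $\varphi'<0$ from the last point on. For small $\lambda'$, Lemma 4.2(2) certifies the prescribed steps. The step to $t_{k+1}$ still passes, because $\varphi(t_{k+1})$ has been lowered. The earlier rejections are finitely many strict inequalities, so they persist. The claim follows.

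*Entering.* Make the preceding change smaller than $\lambda$, and put $s=\sqrt{c\lambda}/\|\bar f\|$. Blend $\varphi'$ into the constant $-s$ on $[3.5a,4a]$, keeping it negative, and let $\varphi'=-s$ on $[4a,6a]$. By (4.3), the run eventually passes $5a$. After a full step within $[4a,6a]$ we have $p=s/\varphi$, and the trial length $\ell=\lambda/p$ satisfies

$$f^T(f-f_+)=\lambda\|f\|^2=c\ell^2.$$

Lemma 4.2(2) certifies such steps by their endpoints alone. Thus the first iterate with $t\ge5a$ gives an entry state, and no certifying point lies ahead of it. Append a passage. Its steps are certified by (Q2) and Lemma 4.2(2).

*Interpolating.* We define a smooth function $G$ on $[0,\Lambda+3a']$. For $\tau\le\tau_0$, let it be $\bar f$ times the change made in $\varphi$.

Let $G_k$ be the affine function through $(\tau_k,r_k)$ with slope $\dot r_{k-1}$ if $k<\nu$, and slope $\dot r_\nu$ if $k=\nu$. On $[\tau_k,\tau_{k+1}]$, blend $G_k$ into $G_{k+1}$ by a fixed smooth step function, rescaled to that interval. By (Q1) and (Q3), the two functions differ there by $O(\alpha\ell^2)$ and their slopes differ by $O(\alpha\ell)$. Hence $G''=O(\alpha)$, with an absolute constant.

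For $\tau\ge\tau_\nu$, put $G(\tau)=\phi(\tau)f_\nu-\Phi(x')$. Here $\phi(\tau_\nu)=1$, $\phi'=-p$ near $\tau_\nu$, $\phi'<0$ before $\tau(x_\nu+a'u_\nu)$, and $\phi'=0$ from there on. We can arrange that $\phi',\phi''=O(\sqrt\lambda)$. Let $G_\infty$ be the final constant value of $G$.

Let $\chi$ be a cutoff in the normal distance, supported in the tube and equal to $1$ on its inner half. Let $\zeta$ be a smooth function of $t(y)$ that is $0$ for $t\le a$ and $1$ for $t\ge2a$. Set

$$\tilde F=F+\zeta G_\infty+\chi\cdot(G\circ\tau-\zeta G_\infty).$$

The last term vanishes near both ends of the tube, so it extends smoothly by zero. The map $\tilde F$ takes all the prescribed values and equals $F$ on $S$. Moreover,

$$\|\tilde F-F\|_{C^2}\le4\sup\|G''\|+\kappa_\Gamma\sup(\|G\|+\|G'\|),$$

where $\kappa_\Gamma$ depends only on the route. The last supremum tends to zero with $\omega$, which gives the bound $\kappa\alpha$.

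Finally, $u_\nu^T(y-x_\nu)$ tends to $t(y)-t(x')$ uniformly on $\mathcal B$ as $\omega\to0$. So (P1) and (P3) hold with margin $a'$ and background $\Phi+G_\infty$. Conditions (P2) and (P4) follow from the choices of $\phi$ and $k_*$. □

We now construct two kinds of passage. The first enlarges the matrix in a region where the background is constant.

**Lemma 4.4.** *Let a run be parked, with $\Phi$ constant on the ball of radius $15a$ about $x$, and let this ball lie in $\mathcal B$. Let $v\perp u$ be a unit vector with $\Phi(x)^TCv=0$. For all $\mu>1$ and $\alpha>0$ there is an $\alpha$-continuation with margin $a$ whose final state satisfies*

$$\tilde u=u,\qquad\|\tilde x-x-10au\|\le\alpha,\qquad\|\tilde C-C(I+(\mu-1)vv^T)\|\le\alpha.$$

*The added iterates lie in that ball, their directions lie in $\mathrm{span}(u,v)$, and $\|C_k\|\le\mu\|C\|+1$.*

*Proof.* Take $x'=x+10au$. Let $\Gamma$ be the graph, in the plane $x+\mathrm{span}(u,v)$, of a function of $t$ supported in $(6a,7a)$ and bounded by $a$. Its length can be as large as we wish. Put

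$$J=\frac1{2\pi}\int_0^{2\pi}\cos(\tfrac12\sin s)\,ds,\qquad T=\frac{\Lambda-5a}J,\qquad\vartheta=\frac{16\log\mu}T.$$

Thus $\vartheta$ can be made arbitrarily small. We fix the route and let $\lambda\to0$.

Given an entry state, put $w=\sqrt{\ell/\vartheta}$. Then $\ell,p=O(w^2)$ and $\lambda=O(w^4)$. Let $\beta_0(t)$ be the angle from $u$ to $\Gamma'(5a+Jt)$, and set

$$\beta(t)=\beta_0(t)+\tfrac12\zeta(t/w)\,\zeta((T-t)/w)\sin(t/w),$$

where now $\zeta$ is a fixed smooth step from $0$ to $1$ on $[1,2]$. For $0\le k\le\nu=\lceil T/\ell\rceil$, let $(u_k,v_k)$ be the pair $(u,v)$ rotated through $\beta(k\ell)$. Put $\gamma_k=\beta((k+1)\ell)-\beta(k\ell)$. Then $\gamma_k=O(w)$, the partial sums of the $\gamma_k$ are bounded, $\gamma_0=\gamma_{\nu-1}=0$, and $(u_\nu,v_\nu)=(u,v)$.

Averaging over the periods of $\sin(t/w)$ gives

$$x_k=\Gamma(5a+Jk\ell)+O(w),\qquad\sum_k\gamma_k^2=\vartheta T/8+o(1).\tag{4.4}$$

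The angle between $u_k$ and the tangent of $\Gamma$ is at most $\frac12+o(1)$, so (Q1) holds.

The matrices do not change on $\mathrm{span}(u,v)^\perp$. For $b_k=C_kv_k$, Lemma 4.1 gives

$$g_k=-\frac{b_k\sin\gamma_k+pf_k}{\cos\gamma_k+\lambda},\qquad b_{k+1}=b_k\cos\gamma_k-g_k\sin\gamma_k.$$

So $\|b_k\|+\|f_k\|$ grows by a factor at most $1+O(w^2)$ per step, and it stays bounded during the $O(w^{-2})$ steps. It follows that

$$\begin{aligned}g_k&=-\gamma_kb_k-pf_k+O(w^3),\\ b_{k+1}&=(1+\tfrac12\gamma_k^2)b_k+p\gamma_kf_k+O(w^4),\\ f_{k+1}&=(1-\lambda)f_k-\ell\gamma_kb_k+O(w^5).\end{aligned}\tag{4.5}$$

Put $P_k=\prod_{i<k}(1+\frac12\gamma_i^2)$. By (4.4), $P_\nu\to\mu$. The sequences $b_k$, $f_k$ and $P_k$ have bounded total variation. Summation by parts in (4.5) therefore gives

$$f_k=f_0+O(w^2),\qquad b_k=P_kCv+O(w^2).$$

This proves the assertions about the matrices. Since $f_0^TCv=0$, it also gives $f_k^Tb_k=O(w^2)$. Hence

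$$f_k^T(f_k-f_{k+1})=\lambda\|f_0\|^2+O(w^5)=(c+o(1))\ell^2,$$

which is (Q2).

For (Q3), note that $\dot r_k=g_k\ell/(\tau_{k+1}-\tau_k)=O(w)$. For small $w$, both $|\gamma_k-\gamma_{k-1}|$ and $\gamma_k^2$ are at most an absolute constant times $\ell^2/w^2=\vartheta\ell$. By (4.5),

$$g_k-g_{k-1}=-(\gamma_k-\gamma_{k-1})b_k+O(w^3).$$

Also $(\tau_{k+1}-\tau_k)/\ell=\nabla\tau(x_k)^Tu_k+O(\ell)$ differs from its preceding value by at most $2|\gamma_{k-1}|+O(\ell)$. Together these estimates give

$$\|\dot r_k-\dot r_{k-1}\|\le\big(\kappa'\vartheta\mu\|Cv\|+o(1)\big)\ell,$$

where $\kappa'$ is absolute. This holds for $k=0$ and $k=\nu$ as well, because $\gamma_0=\gamma_{\nu-1}=0$. Choose the route so long that $\kappa\kappa'\vartheta\mu\|Cv\|<\alpha$, and apply Lemma 4.3 with small $\lambda$. □

The second kind of passage uses a large matrix to move through a region where the background varies. Let $\mathrm{sv}_1(C)\ge\mathrm{sv}_2(C)\ge\cdots$ be the singular values of $C$. If $\mathrm{sv}_{m+2}>\mathrm{sv}_{m+3}$, let $V(C)$ and $Z(C)$ be the spans of the first $m+2$ left and right singular vectors, respectively, and put $A(C)=Z(C)^\perp$. We write $\Pi_V$ for the orthogonal projector onto $V$, and measure distances between subspaces by their projectors.

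**Lemma 4.5.** *Fix $\alpha\in(0,1)$, two margins, and the shape of a route and its tube. There are numbers $M$ and $N$ with the following property. Let a run with tame background $\Phi$ be parked at the start of such a route. Suppose that*

$$\mathrm{sv}_{m+2}(C)\ge N,\qquad\mathrm{sv}_{m+3}(C)\le2,\qquad\Gamma\subset x+A(C).$$

*Suppose also that $\Phi=q+Y$ on the part of $x+A(C)$ in the tube, where $q\perp V(C)$ is constant and $Y$ takes values in $V(C)$ and has constant norm at least $\frac12$.*

*Then there is an $\alpha$-continuation whose final point is within $\alpha$ of $x'$. It changes each of $u$, $V(C)$ and $A(C)$ by at most $\alpha$, and its final matrix satisfies*

$$\mathrm{sv}_{m+2}(\tilde C)\ge4,\qquad\mathrm{sv}_{m+3}(\tilde C)\le\mathrm{sv}_{m+3}(C)+\alpha.$$

*Throughout, $\|C_k-C\|\le M$ and the directions are within $\alpha$ of $A(C)$. The added iterates have Hausdorff distance at most $a+\alpha$ from $\Gamma([0,\Lambda])$.*

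*Proof.* Write $V,Z,A$ for the subspaces of $C$. We first define ideal data, corresponding to $N=\infty$. Given an entry state, put $\nu=\lceil(\Lambda-t_0)/\ell\rceil$ and

$$u_k^*=\Gamma'(t_0+k\ell),\qquad x_k^*=x_0+\ell\sum_{i<k}u_i^*=\Gamma(t_0+k\ell)+O(\ell).$$

These points lie in $x+A$, and $\tau(x_{k+1}^*)-\tau(x_k^*)=\ell+O(\ell^2)$. Starting from $q_0=\Pi_{V^\perp}f_0$ and $\bar C_0=\Pi_{V^\perp}C$, apply the projections of (4.1) and (4.2):

$$\bar g_k=-\frac{\bar C_ku_{k+1}^*+pq_k}{u_k^{*T}u_{k+1}^*+\lambda},\qquad q_{k+1}=q_k+\ell\bar g_k,\qquad\bar C_{k+1}=\bar C_k+\bar g_ku_k^{*T}+pq_{k+1}u_{k+1}^{*T}.$$

Here $\|\bar C_0\|\le2$, $p=O(\ell)$ and $\bar C_ku_k^*=0$. So $\bar g_k=O(\ell)(\|\bar C_k\|+\|q_k\|)$, and $\bar C_k,q_k$ stay bounded during the $O(1/\ell)$ steps. Consequently

$$\bar g_k=-\bar C_k(u_{k+1}^*-u_k^*)-pq_k+O(\ell^3)=O(\ell),\qquad\bar g_{k+1}-\bar g_k=O(\ell^2).$$

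Since $\bar C_{k+1}=(\bar C_k+\bar g_ku_k^{*T})(I-u_{k+1}^*u_{k+1}^{*T})$, we also have

$$\|\bar C_\nu\|^2\le\|\bar C_0\|^2+\sum\|\bar g_k\|^2=\mathrm{sv}_{m+3}(C)^2+O(\ell).\tag{4.6}$$

Set $f_k^*=q_k+R_kY(x_k^*)$, where $R_k>0$ is determined by $\|f_k^*\|=(1+\lambda)^{-k}\|f_0\|$. Then $f_0^*=f_0$. The sequences $q_k-q$ and $R_k-1$ are $O(\ell)$, with first differences $O(\ell^2)$ and second differences $O(\ell^3)$. The same is therefore true of $f_k^*-\Phi(x_k^*)$. Near both ends, $f_{k+1}^*=f_k^*/(1+\lambda)$. So the ideal data have $\dot r_k=O(\ell)$ and $\dot r_k-\dot r_{k-1}=O(\ell^2)$, including at the ends. Furthermore,

$$f_k^{*T}(f_k^*-f_{k+1}^*)=(c+o(1))\ell^2+\tfrac12\|f_{k+1}^*-f_k^*\|^2,\qquad\|f_{k+1}^*-f_k^*\|\le(\delta+o(1))\ell.$$

All these estimates are uniform in the run, the background and the entry state. Take $\omega$ from Lemma 4.3 for the tolerance $\alpha/\kappa$. We can now fix $\lambda\le\omega$, independently of the run, so that the ideal data satisfy (Q1)–(Q3) with room to spare and their position errors and the error in (4.6) are small compared with $\alpha^2$. Let $M$ be an upper bound for $2\nu$.

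We next construct an actual passage that differs from the ideal data by $O(1/N)$, with constants that may depend on $\lambda$. Put $g_k^*=(f_{k+1}^*-f_k^*)/\ell$. Assume inductively that $\|C_k-C\|\le2k$ and that $x_k,f_k,u_k,\Pi_{V^\perp}C_k$ are within $O(1/N)$ of their ideal values. Seek

$$u_{k+1}=\sqrt{1-\|z\|^2}\,u_{k+1}^*+z,\qquad z\in Z,\quad\|z\|\le\tfrac12,$$

such that

$$\Pi_V\big(C_ku_{k+1}+pf_k+(u_k^Tu_{k+1}+\lambda)g_k^*\big)=0.\tag{4.7}$$

The map $\Pi_VC_k:Z\to V$ has an inverse of norm at most $1/(N-M)$, and $\Pi_VC_k$ has norm at most $M$ on $A$. So all terms of (4.7) other than $\Pi_VC_kz$ are bounded independently of $N$. Brouwer's theorem gives a solution $z=O(1/N)$.

Define $g_k$ by (4.1). Then (4.7) gives $\Pi_Vg_k=\Pi_Vg_k^*$, and projecting (4.1) gives $\Pi_{V^\perp}g_k=\bar g_k+O(1/N)$. In particular $\|g_k\|\le1$, and (4.2) completes the induction. For large $N$ we obtain a passage, and Lemma 4.3 applies.

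Finally, $\mathrm{sv}_{m+2}(C_\nu)\ge N-M$ and $\mathrm{sv}_{m+3}(C_\nu)\le\|\Pi_{V^\perp}C_\nu\|$, which is controlled by (4.6). The restrictions of $C_\nu$ to $A$ and of $C_\nu^T$ to $V^\perp$ have norms at most $M+2$. Hence $A$ and $V$ move by at most $(M+2)/(N-M)$. □

## 5. Construction of the Example

Lemma 4.4 enlarges only images that are orthogonal to the current residual, whereas Lemma 4.5 needs all of $V(C)$ to be large. We therefore use a sequence of balls on which the residual has different directions, and enlarge the matrix one visit in advance.

*Proof of Theorem 4.1.*

**Step 1. The model.** Write $x=(\xi,h,z_0,z')\in R^m\times R\times R\times R^{m+1}$. Let $A_0$ be the $(\xi,h)$-space, $Z_0=A_0^\perp$, and $e_h$ the unit vector of the $h$-axis. In the target space, let $V_0=R^{m+2}\times\{0\}$ and $e=(1,0,\dots,0)$.

Let $W_j$ be the ball in $R^n$ with center $w_j=4^{-j}e_h$ and radius $4^{-j}/4$. Let $\chi_j(\xi,h)$ be a smooth function equal to $1$ on $W_j\cap A_0$ and supported in the concentric ball of twice the radius. These supports are disjoint and lie in the cone $\|\xi\|\le h$. Choose a smooth $\chi$ equal to $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Define on $A_0$

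$$\psi=\exp(-\|\xi\|^{-2})\,\chi(h/\|\xi\|),\qquad P=\psi\cdot(\xi,h)+\sum_j\epsilon_j\chi_j\cdot(0,1),\qquad Y=\frac{(1,\delta'P)}{\|(1,\delta'P)\|},$$

with $\psi=0$ for $\xi=0$. The numbers $\epsilon_j>0$ decrease strictly, and so fast that $P$ is smooth. On the $1$-neighborhood of $\mathcal B$, put

$$F_0(x)=\big((1+\delta'\psi z_0)Y,\ \delta'\psi z'\big),$$

and cut $F_0-e$ off to have compact support. For small $\delta'>0$ we have $\|F_0-e\|_{C^2}\le\delta/4$.

On the part of $A_0$ in that neighborhood, $F_0$ takes values in the unit sphere of $V_0$. On $W_j$ it is a constant $Y_j$, and no two of the $Y_j$ are parallel. At a point $(\xi,0)$ with $\xi\ne0$,

$$\det P'=\psi^m(\psi+\xi^T\nabla_\xi\psi)>0.$$

Hence $F_0'$ is nonsingular on $(K\setminus\{0\})\times\{0\}$.

Put $a_j=4^{-j}\delta/(m+1)$ and $y_j=w_j-10(m+1)a_je_h$. Choose a route $\Gamma_j\subset A_0$ from $y_j$ to $w_{j+1}$, with margins $a_j$ and $a_{j+1}$, that is a graph over the $h$-axis. It leaves the axis only between $W_j$ and $W_{j+1}$. There $\xi$ traces a loop that stays in the $1/j$-neighborhood of $K$ and passes within $1/j$ of every point of $K$. Such a loop exists because this neighborhood is open and connected. Thus $\Gamma_j\to K\times\{0\}$ in Hausdorff distance.

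**Step 2. Frames and constants.** Small errors will be absorbed by moving the model. A *frame* $(E,O,R,q)$ consists of a Euclidean motion $E$ with linear part $E'$, an orthogonal matrix $O$, a number $R>0$ and a vector $q\perp OV_0$. Its *model* is $q+R\,OF_0\circ E$, which depends continuously on the frame in $\|\cdot\|_{C^2}$. We compare motions by the supremum norm on $\mathcal B$. All our frames will be within $\delta$ of $(\mathrm{id},I,1,0)$.

A parked run *fits* the frame at stage $j$ if its margin is $a_j$, its background is the model, and

$$Ex=y_j,\qquad E'u=-e_h,\qquad E'A(C)=A_0,\qquad OV_0=V(C).\tag{5.1}$$

Let $T_j=V_0\cap Y_j^\perp$. Since $Y_j$ and $Y_{j+1}$ are not parallel, there is $c_j'>0$ such that

$$\max(\|\Pi_{T_j}y\|,\|\Pi_{T_{j+1}}y\|)\ge2c_j'\|y\|\qquad(y\in V_0).\tag{5.2}$$

Put $\delta_j=\min(2^{-j}\delta/16,\ c_j'/2)$. We choose $0<\alpha_j\le\min(\delta_j,a_{j+1})$ so small that the following *refitting* is possible. Suppose a run is parked with margin $a_{j+1}$, its background differs from the model by a constant of norm at most $2\alpha_j$, and (5.1) holds at stage $j+1$ with errors at most $3\alpha_j$. Then we can make it fit at stage $j+1$ by changing the frame, the model and $F$ by at most $\delta_j$.

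To see this, let $\bar f=\Phi(x)$ and $V=V(C)$. Choose a nearby motion satisfying (5.1), which is possible because $u\in A(C)$. Put $q=\Pi_{V^\perp}\bar f$ and $R=\|\Pi_V\bar f\|$, and choose a nearby $O$ with $OV_0=V$ and $R\,OY_{j+1}=\Pi_V\bar f$. Let $\Phi_+$ be the new model. Replace $F$ by $F+\zeta\cdot(\Phi_+-\Phi)$, with $\zeta$ as in Lemma 4.3 for the margin $a_{j+1}$. Both backgrounds equal $\bar f$ near the segment in (P2), so the run remains parked. All the changes tend to zero with $\alpha_j$, uniformly over our frames.

Let $M_j,N_j$ be given by Lemma 4.5 for $\Gamma_j$ and $\alpha_j$. Choose an increasing sequence $\mu_j$ with

$$\mu_1\ge\max(N_1,4),\qquad c_j'\mu_j\ge N_{j+1}+M_j+2.\tag{5.3}$$

All these constants are fixed before the run is constructed.

**Step 3. Induction.** We construct maps $F_j$ and nested runs such that run $j$ fits a frame at stage $j$ and

$$\mathrm{sv}_{m+2}(C)\ge N_j,\qquad\mathrm{sv}_{m+3}(C)\le2-2^{1-j},\tag{5.4}$$

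$$\|C^Ty\|\ge\mu_j\|\Pi_{OT_j}y\|-\|y\|\qquad(y\in R^n).\tag{5.5}$$

For $j=1$, take the frame $(\mathrm{id},I,1,q)$ with a small nonzero $q\perp V_0$, and let $x=y_1$ and $u=-e_h$. Let $Cu=0$, let $C$ be $\mu_1$ times an isometry from $Z_0$ onto $V_0$, and let it map $A_0\cap u^\perp$ isometrically onto $V_0^\perp\cap q^\perp$. Obtain $F_1$ by multiplying the model by a function $\varphi(t(y))$ as in (P2), equal to $1$ for $t\ge a_1$. Take $\varphi-1$ and $p$ small and the initial index $k_0\ge1$ large. Then (P4) holds, $\|F_1-e\|_{C^2}\le\delta/2$, and $1/p>\mathrm{diam}\,\mathcal B+3$. The range $q^\perp$ of $C$ does not contain $f=F_1(x)$, so $B=C-pfu^T$ is nonsingular. This one-point run has the required properties.

Given run $j$, apply Lemma 4.5 along $E^{-1}\Gamma_j$. Let $C'$ be the resulting matrix, and let $\bar f$ be the value of the background at the new endpoint. The space

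$$Z'=\{v\in Z(C'):\bar f^TC'v=0\}$$

has dimension $m+1$ and is orthogonal to the current direction. Apply Lemma 4.4 with $\mu=\mu_{j+1}$ successively to the vectors of an orthonormal basis of $Z'$. Before each application, project the basis vector onto the orthogonal complement of the current vector $C^T\Phi(x)$ and normalize it. This vector is orthogonal to $u$ and tends to $C'^T\bar f\ne0$ as the earlier tolerances tend to zero, so the adjustment is arbitrarily small. The balls needed in Lemma 4.4 lie in $E^{-1}W_{j+1}$.

The final matrix $C''$ can thus be made arbitrarily close to

$$C'U,\qquad U=I+(\mu_{j+1}-1)\Pi_{Z'}.$$

The matrix $C'U$ has the same $V$, $A$ and $\mathrm{sv}_{m+3}$ as $C'$. With small enough tolerances we can therefore refit, and the second inequality in (5.4) holds for $j+1$. Let $O_+$ belong to the new frame.

The matrix $C'U$ maps $Z'$ onto $V(C')\cap\bar f^\perp$, with all singular values at least $\mu_{j+1}$. The space $O_+T_{j+1}$ tends to this image as the tolerances in Lemma 4.4 tend to zero. So we can ensure (5.5) for $j+1$. Since $\|UC'^Ty\|\ge\|C'^Ty\|$ and $\|C'-C\|\le M_j$, we can also ensure

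$$\|C''^Ty\|\ge\mu_j\|\Pi_{OT_j}y\|-(M_j+2)\|y\|.$$

Now $\|\Pi_{OT_j}-\Pi_{O_+T_j}\|\le2\delta_j\le c_j'$. Combining these two lower bounds with (5.2) and (5.3), we get $\|C''^Ty\|\ge N_{j+1}\|y\|$ for $y\in O_+V_0$. This is the first inequality in (5.4), and the induction is complete.

Before each application of Lemma 4.4 or 4.5 we know a bound for the matrices $C_k$ that it will produce. By Lemma 4.3, we may delay its passage until all later $D_k$ exceed this bound by $2$. Since $\|B_k\|\le\|C_k\|+2$, we obtain $\|B_k\|\le D_k$ for all large $k$.

**Step 4. The limit.** We have $\|F_{j+1}-F_j\|_{C^2}\le3\delta_j$. So the maps stay within $3\delta/4$ of $e$ and converge to a tame $C^2$ map $F$. The frames also converge, to some $(E_\infty,O_\infty,R_\infty,q_\infty)$. Values on a certifying set are never changed, so the union of the runs is a run of $F$. All its matrices are nonsingular by Lemma 4.1.

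The iterates added at stage $j$ either lie in $E_j^{-1}W_{j+1}$ or follow $E_j^{-1}\Gamma_j$ with Hausdorff error tending to zero. Hence the set of accumulation points is $E_\infty^{-1}(K\times\{0\})$. For $y\in K\times\{0\}$, condition (P3) shows that $F_j$ equals its model near $E_j^{-1}y$. Passing to the limit gives

$$F'(E_\infty^{-1}y)=R_\infty O_\infty F_0'(y)E_\infty',$$

which is nonsingular for $y\ne0$.

**Step 5. The first iterations and the solution.** Let $(x,f,u,p,C)$ be the state at index $k_0$. For $0\le k<k_0$, put

$$x^k=x-(k_0-k)u/p,\qquad f_k=2^{k_0-k}f,\qquad B_k=C-pf_ku^T.$$

These are consecutive Broyden states with $\lambda=1$. They pass (2.1), since $\frac12>\frac23c_0$. Add disjoint bumps of radius $1$ so that $F(x^k)=f_k$. Add one more bump, vanishing at $x^0$ and of height at most $\delta$, so that $F'(x^0)=B_0$. Then $e^TF\ge1-2\delta$ everywhere, and $F$ is unchanged within distance $1$ of $\mathcal B$.

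Every direction used from index $k_0$ on makes an angle less than $\pi/8$ with $A_0$ or with $Z_0+\mathrm{span}(e_h)$. The sum of a unit vector in the $\xi$-space and a unit vector in $Z_0$ makes the angle $\pi/4$ with both subspaces. Let $\hat x$ be a large positive multiple of this sum. Then none of these search rays meets the unit ball about $\hat x$.

Choose an orthogonal matrix $Q$ with $Qe=-\hat x/\|\hat x\|$. Fix a compactly supported smooth $\chi_0$, with values in $[0,1]$, that equals $1$ on a ball containing the $2$-neighborhood of all iterates. The final map is

$$f(x)=\chi_0(x)QF(x)+(1-\chi_0(x))(x-\hat x),$$

and we replace $B_k$ by $QB_k$. If $\|\hat x\|$ is large, then $(Qe)^Tf\ge1-2\delta$ on the support of $\chi_0$. So $\hat x$ is the only zero of $f$, and $\|f\|\ge1-2\delta$ outside the unit ball about $\hat x$.

For $k\ge k_0$, the test (2.1) is unchanged for trial steps of length less than $1$. A longer step could pass only if its residual $f_+$ satisfied

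$$\|f_+\|^2\le(1+\sigma_k-\tfrac43\epsilon)\|f_k\|^2\le(1+\delta-\tfrac43\epsilon)(1+\delta)^2<(1-2\delta)^2,$$

which is impossible on the search rays. So the run is unchanged. The Jacobian $f'$ is Lipschitz continuous and the level sets of $\|f\|$ are bounded, so Assumption A holds. Finally, replace $f$ by $E_\infty'\,f\circ E_\infty^{-1}$. Algorithm 1 is invariant under this change of coordinates, which moves the set of accumulation points to $K\times\{0\}$. □

The same example serves for complementarity problems.

**Corollary 5.1.** *After a translation, the map in Theorem 4.1 defines a problem $\mathrm{NCP}(f)$ that has a unique solution and satisfies Assumption A. Algorithm 1, started with zero multipliers, has uniquely solvable subproblems and produces the translated iterates. All of its accumulation points but one are regular, and none is a KKT point.*

*Proof.* Translate so that the open positive orthant contains $\hat x$, all iterates and the support of $f(x)-(x-\hat x)$. Here $H=(f(x)-u,\min(u,x))$. At a point with $x>0$ and $u=0$, the subproblem reduces to $d_u=0$ and $B_kd_x=-f(x)$. The left side of (2.1) is the same as for the equation. The right side is no smaller, and it is the same at the accepted point. Thus the iterates agree.

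A feasible point with $x_i=0$ has $f_i(x)=-\hat x_i<0$, so $\hat x$ is the only solution. Also $\|\min(f(x),x)\|\le2\|H(x,u)\|$, and $\min(f(x),x)=x-\hat x$ for large $\|x\|$. So $x$, and hence $u$, is bounded on each level set. □

The maps constructed here have further singular points outside the set of accumulation points. We have not settled whether a regular accumulation point can fail to be a solution for monotone maps, for $C^\infty$ maps, or in dimensions two to four.

## References

[1] R.H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, *Mathematical Programming* 99 (2004), 127–148.

[2] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM Journal on Optimization* 13 (2002), 693–701.

[3] A. Griewank, The "global" convergence of Broyden-like methods with a suitable line search, *Journal of the Australian Mathematical Society, Ser. B* 28 (1986), 75–92.

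[4] N.H. Kuiper, On $C^1$-isometric imbeddings I, *Indagationes Mathematicae* 17 (1955), 545–556.

[5] D.-H. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optimization Methods and Software* 13 (2000), 181–201.

[6] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[7] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Mathematical Programming* 99 (2004), 49–61.

[8] J.S. Pang, A B-differentiable equation-based, globally and locally quadratically convergent algorithm for nonlinear programs, complementarity and variational inequality problems, *Mathematical Programming* 51 (1991), 101–131.

[9] M.J.D. Powell, A hybrid method for nonlinear equations, in P. Rabinowitz, ed., *Numerical Methods for Nonlinear Algebraic Equations*, Gordon and Breach, London, 1970, 87–114.

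[10] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, 122–141.

[11] Y.-F. Yang and D.-H. Li, Broyden's method for solving variational inequalities with global and superlinear convergence, *Journal of Computational Mathematics* 18 (2000), 289–304.
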